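# Identifying counterfactuals from boundedly many trials: A classification of substitution-closed families of discrete mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments reveal probabilities of causation only if something is assumed about the mechanism that produces the effect. Pearl (1999) showed that Noisy-OR, Noisy-AND and a parity mechanism make every counterfactual identifiable, even when their disturbances are dependent. This paper proves a classification behind these examples. We consider finite-valued variables and families of response functions that are closed under substitution of causes and constants for inputs, with no restriction on the distribution over the family. We show that a fixed number of trials on each unchanged unit identifies all counterfactuals, for every number of causes, if and only if the members of the family are functions of boundedly many OR gates and modular counters of a fixed modulus. With one trial per unit only OR gates can be involved, and for binary variables the only possibilities are Noisy-OR, Noisy-AND, their negations, and subfamilies of these. Outside the classification, and for binary outcomes, no fixed number of trials determines whether the probability of necessity, given a unit's history, is zero or one. Finally, for families generated by a finite library of gates, we give an algorithm that decides which case holds and computes the number of trials needed.

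## 1 Introduction

To say that an exposure caused a disease is to compare two worlds, one with the exposure and one without it. An experiment shows each subject in only one of them. For this reason the probabilities of necessity (PN), of sufficiency (PS), and of both (PNS) are not identifiable in general, even in the absence of confounding [Pearl, 1999; Tian and Pearl, 2000].

For one binary cause and a binary effect, monotonicity closes the gap. For two causes it no longer determines the joint distribution of the potential outcomes (see, e.g., [Luo *et al.*, 2026]). Pearl (1999) points to two further resources:

1. **Knowledge of the mechanism.** His Section 5 shows that some mechanisms, including Noisy-OR, Noisy-AND and an exclusive-OR, are *locally invertible*. The distribution of response functions can then be recovered from the data, for any number of causes and any dependence among the disturbances of the mechanism.

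2. **Persistence of the unit.** His appendix ties the empirical content of counterfactuals to background conditions that remain fixed over time. A unit whose background persists can be tried more than once, as in an idealized crossover study.

These observations raise a general question. With $k$ causes there are exponentially many worlds, and a unit can be tried in only a few. Which kinds of mechanism allow a few trials to stand in for all the others? The question bears on the objection that joint distributions of counterfactuals lie beyond empirical reach [Dawid, 2000], since it asks exactly when they do not.

This paper answers the question for finite-valued variables and for assumptions that specify the *kind* of mechanism while leaving its wiring free to vary between units. We call such an assumption a *family* (Definition 1). The distribution over the family is unrestricted. The results are as follows.

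- A bounded number of trials per unit identifies all counterfactuals if and only if the family is built from boundedly many OR gates and counters of a fixed modulus (Theorem 1). Thus the gates in Pearl's examples, with parity extended to other moduli, generate all the possibilities.

- If one trial suffices, no counters are needed. For binary causes we list all such families (Theorem 2).

- In every family outside the classification, the number of trials must grow at least logarithmically in $k$. For binary outcomes, any fixed number leaves some probability of necessity, given the unit's history, undecided between zero and one (Theorem 3).

- For families generated by a finite library of gates, the alternative is decidable and the number of trials is computable (Theorem 4).

Section 4 shows that the dividing line runs between familiar models. Models with $m$ sufficient causes need exactly $m$ trials, and models with generative and preventive causes need two. A monotone threshold model with no more response functions than the latter admits no bound at all.

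## 2 Response Functions and Repeated Trials

### 2.1 Definitions: Families, trials and gates

Let $X_1,\dots,X_k$ be causes with values in a finite set $D$ of *levels*, and let $Y$ take values in a finite set $B$. Write $d=|D|\ge2$ and $b=|B|\ge 2$. A vector $x\in D^k$ is a *setting*. In a structural model, each state $u$ of the exogenous variables determines a *response function* $x\mapsto Y_x(u)$ [Balke and Pearl, 1994]. Identifying the probabilities of all sentences about the variables $Y_x$ is the same as identifying the distribution of this function.

**Definition 1** (*Family*)
*A* substitution instance *of $f:D^n\to B$ is a function $D^k\to B$ obtained by wiring each input of $f$ to one of the $k$ causes or holding it at a level. Several inputs may be wired to one cause, and a cause may be unused. A* family *is a sequence $\mathcal F=(\mathcal F_k)_{k\ge1}$ of nonempty sets of functions $D^k\to B$ that contains all substitution instances of its members.*

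To assume $\mathcal F$ is to assume that every unit's response function lies in $\mathcal F_k$. Every distribution on $\mathcal F_k$ is allowed.

**Definition 2** (*Order*)
*An* $r$-trial event *has the form*

$$Y_{x^1}=y^1,\ \dots,\ Y_{x^r}=y^r, \tag{1}$$

*where the settings need not be distinct. The probabilities of all these events are the* $r$-trial data. *The set $\mathcal F_k$ is* $r$-invertible *if distinct distributions on it have distinct $r$-trial data. The* order *of $\mathcal F$ is the least $r\ge1$ for which every $\mathcal F_k$ is $r$-invertible. If there is none, the order is infinite.*

The one-trial data are the causal effects $P(Y_x=y)$, and 1-invertibility is Pearl's local invertibility. For $r>1$, the data are what can be learned by trying each unit $r$ times with $u$ unchanged. Choosing the trials adaptively adds nothing, because each record of outcomes is still an event of the form (1).

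**Definition 3** (*OR–counter family*)
*An* OR gate *is a function $\bigvee_i[x_i\in A_i]$ with $A_i\subseteq D$. A* counter modulo $p$ *is a function $\sum_i c_i(x_i)$ with $c_i:D\to\mathbb Z_p$. The family $\mathcal K(m,p)$ consists of all functions*

$$g\big(O_1(x),\dots,O_m(x),C_1(x),\dots,C_m(x)\big), \tag{2}$$

*where the $O_j$ are OR gates, the $C_j$ are counters modulo $p$, and $g$ is any function into $B$.*

This is a family. Wiring inputs together unites their sets $A_i$ and adds their functions $c_i$, and inputs held at a level can be absorbed into $g$. An AND gate is the complement of an OR gate, and for $p=1$ the counters are trivial. Both the gates and $g$ may differ between units, and only $Y$ is observed.

### 2.2 Examples

For binary variables, the response functions of the Noisy-OR mechanism

$$Y=U_0\vee\bigvee_i(U_i\wedge X_i) \tag{3}$$

are the constants and the disjunctions of causes. They form a family, as do those of the dual Noisy-AND. Other families are the monotone functions, the linear threshold functions, and the functions computed by networks over a given library of gates.

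A set of functions with prescribed wiring need not come from a family. Pearl's exclusive-OR example has just two response functions, the parity of all causes and its negation, and it is 1-invertible. The family it generates is $Y=U_0\oplus\bigoplus_i U_iX_i$, which has order two (Section 5). Our classification concerns families, not individual sets with prescribed wiring.

### 2.3 Relation to support restrictions and graphical criteria

For a single given set of response functions, identification is a question of rank. Following Pearl (1999) and Heckman and Pinto (2018), Koch and Imai (2026) give a necessary and sufficient matrix condition for one-trial data. Lemma 1 below is this linear-algebraic observation for $r$ trials. A rank test examines one set, one $k$ and one $r$. It does not describe the mechanisms that pass, or say whether any $r$ works for all $k$.

Graphical criteria [Shpitser and Pearl, 2007] and the causal hierarchy theorem [Bareinboim *et al.*, 2022] leave mechanisms unrestricted. Work on causal powers in Noisy-OR networks [Glymour, 1998; Hyttinen *et al.*, 2011] assumes independent link variables, which we do not.

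### 2.4 Relation to the algebra of finite functions

Classes closed under substitution were studied by Pippenger (2002). For binary outcomes, the number of trials needed for $\mathcal F_k$ is the interpolation degree of its set of truth tables (see [Moran and Rashtchian, 2016]).

Szegedy (1993) characterized bounded communication complexity under all partitions of the inputs by computation over commutative monoids. His class includes small thresholds, which ours excludes. The principle that a function with few permuted copies must be largely symmetric appears in [Chakraborty *et al.*, 2012].

Two of our arguments are adapted from elsewhere. Lemma 3 uses Bochert's (1889) argument on permutation groups. Section 3.4 uses the leading-term method that Sam and Snowden (2017) applied to the category of finite sets and surjections.

## 3 Conditions of Identification

### 3.1 Basic relationships

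Let $W_r(k)$ be the linear span of the indicators of $r$-trial events, regarded as functions on $\mathcal F_k$. It contains the constants, grows with $r$, and contains all functions when $r=d^k$.

**Lemma 1** *The expectation of a function $\phi$ on $\mathcal F_k$ is determined by the $r$-trial data iff $\phi\in W_r(k)$. If $\mathcal F_k$ is not $r$-invertible, then two distributions with disjoint supports have the same $r$-trial data. If it is $r$-invertible, then*

$$|\mathcal F_k|\le (b\,d^k)^r. \tag{4}$$

**Proof of Lemma 1:**
If $\phi\in W_r(k)$, its expectation is a linear combination of the data. Otherwise, choose a vector $\mu$ orthogonal to $W_r(k)$ but not to $\phi$. Its entries sum to zero. Its normalized positive and negative parts have disjoint supports, equal data, and different expectations of $\phi$. Hence $\mathcal F_k$ is $r$-invertible iff $W_r(k)$ contains all functions. Counting the events (1) gives (4). □

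We will use one consequence repeatedly, and call it the *triangular criterion*. Suppose $\mathcal F_k$ is partially ordered, and each $f$ lies in an $r$-trial event (or the sure event) whose other members all precede $f$. By induction the indicator of each $f$ is in $W_r(k)$, so $\mathcal F_k$ is $r$-invertible.

Closure under substitution reduces the question for a given $r$ to a finite computation.

**Lemma 2** *For a family $\mathcal F$ and $r\ge1$, the following are equivalent:*

(i) *$\mathcal F$ has order at most $r$;*

(ii) *$\mathcal F_k$ is $r$-invertible for some $k\ge d^{r+1}-d$;*

(iii) *for every number of causes, the $r$-trial data determine the $(r+1)$-trial data.*

**Proof of Lemma 2:**
Clearly (i) implies (ii). Assume (ii), and take settings $x^0,\dots,x^r\in D^n$. Assign a separate one of the $k$ causes to each of the $d^{r+1}-d$ nonconstant vectors in $D^{r+1}$. Wire input $i$ to the cause of the vector $(x_i^0,\dots,x_i^r)$; if that vector is constant, hold the input at its value.

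This substitution $f\mapsto \bar f$ maps $\mathcal F_n$ into $\mathcal F_k$, and there are settings $z^j$ with $f(x^j)=\bar f(z^j)$ for all $f$. An event about $f(x^0),\dots,f(x^r)$ is therefore an event about $\bar f$. By (ii), its indicator is a combination of $r$-trial indicators for $\bar f$. Each of these is an $r$-trial indicator for $f$, which proves (iii).

Finally, (iii) says that $W_{r+1}(n)=W_r(n)$. The space $W_{s+1}(n)$ is spanned by products of members of $W_s(n)$ and $W_1(n)$. Induction gives $W_s(n)=W_r(n)$ for all $s\ge r$, and (i) follows. □

Thus order one means exactly that ordinary experiments identify every $P(Y_x=y,Y_{x'}=y')$. These are the PNS-type quantities for changes in one or several causes.

The same substitution, applied to $s\ge2$ settings, reduces any $s$-trial event to one of finitely many events on $d^s-d$ causes. In a family of order $r$, its probability is therefore a linear combination of $r$-trial probabilities whose length and coefficients are bounded independently of $k$. The number of units needed to estimate it to a given absolute error does not grow with the number of causes.

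### 3.2 The classification

**Theorem 1** (*Identification from boundedly many trials*)
*Let $D$ and $B$ be finite. A family $\mathcal F$ has finite order if and only if $\mathcal F\subseteq\mathcal K(m,p)$ for some $m$ and $p$. If the order is at most $r$, then $m$ and $p$ can be chosen to depend only on $r$, $d$ and $b$.*

One direction is a general identification result. The outcome may be any function of the gates in (2), the function and the gates may vary jointly across the population, and the gates need not be observed. No monotonicity or independence is required. The other direction shows that this result covers every family of finite order.

Identification of single mechanisms carries over to whole models, including confounded ones.

**Corollary 1** *Consider a causal model with a known acyclic graph, whose variables take values in $D$ and whose equations have response functions in a family of order $r$. Suppose the variables fall into known blocks of size at most $c$, with the response functions of different blocks mutually independent. Then $cr$ trials per unit identify the probability of every counterfactual sentence.*

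**Proof of Corollary 1:**
For each variable in a block, spend $r$ trials setting its parents and observing it. This gives the expectations of all products of $r$-trial indicators, one per variable. By Lemma 1 these products span all functions of the block's response functions. Independence between blocks then gives the joint distribution of all response functions. □

The proof of Theorem 1 occupies the next two subsections.

### 3.3 From identification to gates

Let $\mathcal F$ have order at most $r$. By (4),

$$|\mathcal F_k|\le C^k,\qquad C=(bd)^r. \tag{5}$$

Call two inputs of $f$ *interchangeable* if swapping their values never changes $f$. This is an equivalence relation, and $f$ is invariant under all permutations within each of its *classes*. We first bound the number of classes, and then determine how $f$ can depend on one class.

**Lemma 3** *Every member of $\mathcal F$ has at most $m_0=6(d+1)C^{2d+2}$ classes.*

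**Proof of Lemma 3:**
Suppose some member has at least $m$ classes. Choose such an $f$ with the least number $n$ of inputs, and fix representatives of $m$ classes.

*Every class has at most $d+1$ inputs.* Otherwise some class contains a set $S'$ of $d+1$ non-representatives. Wire two of them together, obtaining $f'\in\mathcal F_{n-1}$. For any two representatives there is a setting at which swapping them changes $f$. Two inputs of $S'$ have equal values in that setting. After permuting $S'$, we may assume they are the two that were wired together. Hence the representatives remain pairwise non-interchangeable in $f'$, contrary to minimality.

Let $G$ be the group of permutations of the inputs that preserve $f$. We use two elementary facts (see [Dixon and Mortimer, 1996]). Three-cycles whose supports form a connected hypergraph on a set $J$ generate the alternating group on $J$. The commutator of two permutations whose supports share exactly one point is a three-cycle.

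*A large set of inputs supports no three-cycle of $G$.* Let $J$ be a connected component of the hypergraph of supports of three-cycles in $G$. If $|J|>d$, every setting is fixed by some transposition in $J$. Invariance under even permutations of $J$ then implies invariance under all permutations of $J$, so $J$ lies in one class. Thus $|J|\le d+1$ in every case. Choose one input from each component, counting isolated inputs as components. The resulting set $R$ has $|R|\ge n/(d+1)$ and supports no three-cycle of $G$.

*A large set supports no nonidentity element of $G$.* Let $\Delta$ be a largest subset of $R$ with this property. If $|\Delta|<|R|/2$, then $R\setminus\Delta$ supports some nonidentity $g\in G$. Let $i$ be moved by $g$. Then $\Delta\cup\{i\}$ supports a nonidentity $h\in G$, which must move $i$. The commutator of $g$ and $h$ is a three-cycle in $R$, a contradiction. So $j=|\Delta|\ge n/(2d+2)$.

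The permutations of $\Delta$ give $j!$ distinct members of $\mathcal F_n$. Therefore

$$(j/3)^j\le j!\le C^n\le C^{(2d+2)j}.$$

Hence $j\le3C^{2d+2}$ and $m\le n\le m_0$. □

Now fix $f\in\mathcal F$, a class $S$, a setting $x$, and distinct levels $a,a'$. Let $t$ and $t'$ be the numbers of inputs of $S$ that $x$ puts at $a$ and $a'$, and let $N=t+t'$. The *profile* $s(v)$, for $0\le v\le N$, is the value of $f$ when $v$ of these $N$ inputs are at $a$, the rest of them are at $a'$, and all other inputs are as in $x$. In the next two proofs those other inputs stay fixed. Put

$$q=C^2,\quad p=q!,\quad \ell=q+p,\quad T_1=\ell(q+1),\quad n_0=rdT_1,\quad T_2=n_0(p+1)+T_1.$$

**Lemma 4** *If $t\ge T_1$ and $t'\ge T_1$, then $s(t)=s(t+p)$.*

**Proof of Lemma 4:**
Let $v_0=t-q$, and consider the $q+1$ windows

$$\omega_i=\big(s(v_0+i+e)\big)_{0\le e\le\ell},\qquad 0\le i\le q.$$

For each $w\in\{0,\dots,q\}^\ell$, form a member of $\mathcal F_{2\ell}$ as follows. Hold $v_0$ of the $N$ inputs at $a$. For $1\le j\le\ell$, wire $w_j$ of them to cause $j$ and one to cause $\ell+j$. Hold the remainder at $a'$. This is possible because $v_0+\ell q+\ell\le N$.

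Put cause $j$ and $e$ of the last $\ell$ causes at $a$, and all other causes at $a'$. The output is $s(v_0+w_j+e)$, so the function determines each $\omega_{w_j}$. If the windows were all distinct, we would have $(q+1)^\ell\le|\mathcal F_{2\ell}|\le q^\ell$.

Hence $\omega_i=\omega_{i+\delta}$ for some $i$ and some $1\le\delta\le q$. This means that $s(v)=s(v+\delta)$ on the interval $[v_0+i,\,v_0+i+\ell]$, which contains $[t,t+p]$. Since $\delta$ divides $p$, the claim follows. □

So far we have used only the counting bound (5), which small thresholds also satisfy. The next lemma uses identification itself to exclude them.

**Lemma 5** *Every profile of every member of $\mathcal F$ satisfies*

$$s(t)=s(t+p)\quad\text{whenever } t\ge1 \text{ and } t'\ge T_2. \tag{6}$$

**Proof of Lemma 5:**
Suppose $s(t)\ne s(t+p)$. For $\varepsilon\in\{0,1\}^{n_0}$, define $f_\varepsilon\in\mathcal F_{n_0}$ by holding $t-1$ of the $N$ inputs at $a$, wiring $1+p\varepsilon_i$ of them to cause $i$, and holding the rest at $a'$. At least $T_1$ are held at $a'$. With cause $i$ at $a$ and the other causes at $a'$, the output is $s(t+p\varepsilon_i)$. The functions $f_\varepsilon$ are therefore distinct.

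Call cause $i$ *rare* in a setting $z$ if fewer than $T_1$ causes have the level $z_i$. Fewer than $dT_1$ causes are rare in $z$. If $i$ is not rare, then $f_\varepsilon(z)$ does not depend on $\varepsilon_i$. Indeed, up to a permutation of $S$, raising $\varepsilon_i$ moves $p$ inputs from level $a'$ to level $z_i$. Either these levels coincide or Lemma 4 applies to them.

For any $r$ settings, some cause is rare in none of them, since $n_0=rdT_1$. Each $r$-trial indicator, as a function of $\varepsilon$, thus ignores some coordinate. It follows that the uniform distributions on the $f_\varepsilon$ with $\sum_i\varepsilon_i$ even and with $\sum_i\varepsilon_i$ odd have the same $r$-trial data. This contradicts $r$-invertibility. □

The last step concerns a single function and holds for arbitrary constants.

**Lemma 6** *Let $m_0$ and $T_2\ge p$ be any positive integers, and put $H=2dT_2$. Suppose $f$ has at most $m_0$ classes and its profiles satisfy (6). Then $f$ depends on a class $S$ with $|S|\ge H$ only through the set of levels present in $S$ and their counts modulo $p$. Consequently $f\in\mathcal K(dm_0H,\,p)$.*

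**Proof of Lemma 6:**
Fix the inputs outside $S$. Given a setting, let $a^*$ be the first level present in $S$, in some fixed ordering of $D$. A most frequent level $a'$ has at least $2T_2$ inputs. While $a^*$ has fewer than $T_2$ inputs, move $p$ inputs from $a'$ to $a^*$. Before each move $a'$ still has at least $T_2$ inputs, so (6) shows that $f$ is unchanged.

Next, from every other level with more than $p$ inputs, move $p$ to $a^*$, and repeat. Each such move is the reverse of one allowed by (6). At the end, every present level other than $a^*$ has a count in $\{1,\dots,p\}$. The final counts depend only on the original set of levels and the residues, which proves the first claim.

Split each class of size less than $H$ into singletons. This leaves at most $m_0H$ groups of inputs. For each group and level, one OR gate records whether the level is present and one counter records its count modulo $p$. These values determine $f$. □

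Lemmas 3, 5 and 6 prove the "only if" part of Theorem 1, with the stated dependence of $m$ and $p$.

### 3.4 From gates to identification

**Proof of Theorem 1, "if" part:**
Subsets of $r$-invertible sets are $r$-invertible, so we may take $\mathcal F=\mathcal K(m,p)$.

*Parameters and a basis.* Let $M=\{0,1\}^m\times\mathbb Z_p^m$. Let $+$ denote OR in the first $m$ coordinates and addition in the others, and give $Q=M^D$ the coordinatewise operation. The members of $\mathcal F_k$ are exactly the functions

$$f_{g,h}(x)=g\big(h_1(x_1)+\dots+h_k(x_k)\big),\qquad g\in B^M,\ h\in Q^k. \tag{7}$$

Different parameters may give the same function.

On an OR coordinate $t$, take the two functions $1$ and $1-t$. On a counter coordinate, take the $p$ functions $\zeta^t$ with $\zeta^p=1$. Their products over the coordinates of $Q$ form a basis $\Sigma$ of the complex functions on $Q$, and every $\chi\in\Sigma$ satisfies $\chi(h+h')=\chi(h)\chi(h')$.

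Let $V(k)$ be the space of complex functions of $(g,h)$. It has the basis

$$e_{\gamma,w}(g,h)=[g=\gamma]\prod_{i=1}^k w_i(h_i),\qquad \gamma\in B^M,\ w\in\Sigma^k.$$

Fix orderings of $B^M$ and $\Sigma$, and order this basis by $\gamma$ and then lexicographically by $w$. The *leading term* of a nonzero vector is its greatest basis element with nonzero coefficient.

Through (7), the complex functions on $\mathcal F_k$ form a subspace $W(k)$ of $V(k)$. We take $W_r(k)\subseteq W(k)$ with complex coefficients, which does not change its dimension. We must find $r$ such that $W_r(k)=W(k)$ for all $k$.

*Wiring maps.* Let $\sigma:\{1,\dots,n\}\to\{1,\dots,k\}$ be onto. For $h\in Q^n$, put $(\sigma h)_j=\sum_{\sigma(i)=j}h_i$. Define $\sigma^*:V(k)\to V(n)$ by $(\sigma^*\phi)(g,h)=\phi(g,\sigma h)$. Since $f_{g,\sigma h}(z)=f_{g,h}(z\circ\sigma)$, and since the members of $\Sigma$ are multiplicative,

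$$\sigma^*W_r(k)\subseteq W_r(n),\qquad \sigma^*e_{\gamma,w}=e_{\gamma,\,w\circ\sigma}. \tag{8}$$

Call $\sigma$ *ordered* if $\min\sigma^{-1}(j)$ increases with $j$. In that case, if $w$ and $w'$ first differ at $j$, then $w\circ\sigma$ and $w'\circ\sigma$ first differ at $\min\sigma^{-1}(j)$. Thus $\sigma^*$ is strictly increasing on the basis, and carries leading terms to leading terms.

*A fact about words.* In any infinite sequence $w^1,w^2,\dots$ of nonempty words over $\Sigma$, there are $s<t$ and an ordered $\sigma$ with $w^t=w^s\circ\sigma$.

To see this, pass to a subsequence in which all words use the same set of letters, and mark the first occurrence of each letter in each word. By Higman's (1952) lemma, every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. Apply this to the marked words, obtaining $s<t$. First occurrences are then matched with first occurrences.

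Let $\sigma$ send each matched position of $w^t$ to its partner, and each unmatched position to the first occurrence of its letter in $w^s$. An unmatched position comes after the matched position with the same image. Hence $\sigma$ is ordered.

*Conclusion.* Suppose the order of $\mathcal F$ is infinite. For $t=1,2,\dots$, choose $r_t\ge1$ with $r_t\ge d^{k_s}$ for all $s<t$, and then $k_t$ with $W_{r_t}(k_t)\neq W(k_t)$. Choose

$$\phi_t\in W(k_t)\setminus W_{r_t}(k_t)$$

with the least possible leading term $e_{\gamma_t,w^t}$ and with leading coefficient one.

Infinitely many $\gamma_t$ coincide. Among these indices, take $s<t$ and an ordered $\sigma$ with $w^t=w^s\circ\sigma$. Because $r_t\ge d^{k_s}$, we have $\phi_s\in W_{r_t}(k_s)$. By (8), $\sigma^*\phi_s$ lies in $W_{r_t}(k_t)$ and has the same leading term and coefficient as $\phi_t$. Then $\phi_t-\sigma^*\phi_s$ lies in $W(k_t)\setminus W_{r_t}(k_t)$ and has a smaller leading term, a contradiction. □

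This proof gives no closed formula for the order of $\mathcal K(m,p)$. It does guarantee that testing $r=1,2,\dots$ by Lemma 2(ii) terminates with the exact value.

### 3.5 Identification from ordinary experiments

When units cannot be reused, only families of order one identify everything. These are much more restricted.

**Theorem 2** (*One trial per unit*)

(a) *For any finite $D$ and $B$, a family of order one is contained in some $\mathcal K(m,1)$.*

(b) *Let $D=\{0,1\}$. A family has order one iff there is an oriented forest on $B$, with each arc labelled OR or AND, such that every nonconstant member has the following form for some arc $y\to y'$. It equals $y'$ if $\psi(x)=1$ and $y$ otherwise, where $\psi$ is a disjunction of some causes on an OR arc and a conjunction of some causes on an AND arc.*

**Corollary 2** *Let causes and outcome be binary. Ordinary experiments identify $P(Y_x=1,Y_{x'}=0)$ in a family $\mathcal F$, for all $k$ and all settings $x,x'$, iff $\mathcal F$ is contained in one of four families: Noisy-OR, Noisy-AND, or one of these with the outcome negated.*

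The corollary follows from Lemma 2 and part (b), since a forest on two vertices has at most one arc. For ordered outcomes, the directed path corresponds to the assumption that treatment raises the outcome by at most one step [Zhang *et al.*, 2025].

**Proof of Theorem 2:**
(a) Use the constants of Section 3.3. Take a class $S$ with $|S|\ge H$, and fix the other inputs. By Lemma 6, the output is $\phi_A(\rho)$, where $A$ is the set of levels present and $\rho\in\mathbb Z_p^A$ is the vector of residues, whose sum is $|S|$ modulo $p$. It suffices to show that each $\phi_A$ is constant, for then the counters in Lemma 6 can be dropped.

Suppose not, and take $A$ maximal with $\phi_A$ nonconstant. Let $w\in\{1,p\}$, and let $\eta\in\mathbb Z_p^A$ have sum $|S|-w$ modulo $p$. Wire $w$ inputs of $S$ to a single cause, and hold the others so that they have level set $A$ and residues $\eta$. This is possible because $|S|-p\ge dp$. Choosing $\eta$ uniformly defines a distribution $P_w$ on $\mathcal F_1$.

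At a level $a\in A$ the outcome is $\phi_A(\eta+w\mathbf 1_a)$, where $\mathbf 1_a$ is a unit vector. Its distribution does not depend on $w$. At a level $a\notin A$ the outcome is the constant $\phi_{A\cup\{a\}}$. So $P_1$ and $P_p$ have the same data, and must be equal.

Under $P_p$ every function is constant on $A$. Hence $\phi_A(\eta+\mathbf 1_a)=\phi_A(\eta+\mathbf 1_{a'})$ for all $a,a'\in A$ and all $\eta$ of sum $|S|-1$. These steps connect all residue vectors of sum $|S|$, so $\phi_A$ is constant, a contradiction.

(b) Suppose the order is one. For $y\ne y'$, draw an arc $y\to y'$ if $\mathcal F_1$ contains the function $0\mapsto y$, $1\mapsto y'$. Associate with this arc the point mass at that function minus the point mass at the constant $y$. The resulting signed distribution of outcomes is zero at $x=0$ and $\delta_{y'}-\delta_y$ at $x=1$.

Around an undirected cycle, including a pair of opposite arcs, a signed sum of these measures would be nonzero and have zero data. The arcs therefore form an oriented forest.

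If $f\in\mathcal F$ and $x\le x'$, a substitution shows that $f(x)=f(x')$ or that $f(x)\to f(x')$ is an arc. Apply this to the three pairs from $\mathbf 0\le x\le\mathbf 1$. As there are no cycles, $f(x)\in\{f(\mathbf 0),f(\mathbf 1)\}$. A nonconstant $f$ is thus a monotone Boolean function placed on one arc.

No arc carries both $X_1\vee X_2$ and $X_1\wedge X_2$, because their equal mixture has the same data as the equal mixture of $X_1$ and $X_2$. A nonconstant monotone function that is not a disjunction has a minimal true set of size at least two. Holding the other inputs at zero and dividing this set between two causes yields $X_1\wedge X_2$. Dually, one that is not a conjunction yields $X_1\vee X_2$. Each arc therefore carries only disjunctions or only conjunctions.

Conversely, suppose such a forest is given. Delete one arc, and let $B'$ be the component containing its head. Then

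$$P(Y_x\in B')-P(Y_{\mathbf 0}\in B')$$

is the total probability of the functions on that arc with $\psi(x)=1$. On an AND arc, this is a sum over the nonempty subsets of the active causes. On an OR arc, it is a sum over the sets that meet the active causes. In both cases inclusion–exclusion recovers the individual probabilities. The distribution of $Y_{\mathbf 0}$ then gives the probabilities of the constants. □

### 3.6 Families of infinite order

Pearl (1999, Section 6.2) incorporates evidence $e$ about a particular case into the probability of necessity. In our notation,

$$PN=P(Y_{x'}\ne y\mid X=x,\,Y=y,\,e). \tag{9}$$

We take $e$ to be a *history*, a finite record of the unit's outcomes under various settings. It may be longer than the records available in the study.

**Theorem 3** (*Failure of identification*)
*Let $\mathcal F$ be a family contained in no $\mathcal K(m,p)$.*

(a) *If $\mathcal F_k$ is $r$-invertible, then $r\ge\lfloor\log_d(k+d)\rfloor$. For one such family, $r=\lceil\log_d(k+d)\rceil$ suffices for every $k$.*

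(b) *If $Y$ is binary, then for every $r$ there are two models with response functions in $\mathcal F$, exogenous causes and identical $r$-trial data, in which some quantity (9) is defined and equals zero in one model and one in the other. The settings $x$ and $x'$ can be taken to differ in a single cause.*

**Proof of Theorem 3:**
(a) By Theorem 1 the order is infinite. Lemma 2 gives $k+d<d^{r+1}$, which is the lower bound.

For the upper bound, take the family of all conjunctions of conditions $x_i=x_j$ and $x_i=a$. Conjunctions of equalities on disjoint pairs have arbitrarily many classes, so the order is infinite by Lemma 3. Every nonzero member is described by a partition $\pi$ of $\{1,\dots,k\}\sqcup D$ that separates the levels.

If $d^r\ge k+d$, assign distinct vectors of $D^r$ to the blocks of $\pi$, giving $(a,\dots,a)$ to the block of $a$. The coordinates of these vectors define $r$ settings. A member equals one at all of them iff it is nonzero and its partition refines $\pi$. The triangular criterion applies, with the zero function last.

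(b) By Lemma 1, take two distributions on some $\mathcal F_k$ with disjoint supports and equal $r$-trial data. In both models let $X$ be uniform and independent of the response function. Choose a maximal partial function $e$ from $D^k$ to $B$ that has positive probability in both.

Its domain is nonempty because the data agree, and it is not all of $D^k$ because the supports are disjoint. So some $x$ inside the domain differs in one cause from some $x'$ outside it. Put $y=e(x)$. By maximality, no value of $Y_{x'}$ is compatible with $e$ in both models. As $Y$ is binary, (9) is zero in one model and one in the other. □

## 4 Examples and Applications

All variables in this section are binary, and we identify a setting with its set of active causes.

### 4.1 Example-1: Sufficient component causes

In the model of Rothman (1976), disease occurs when all components of some sufficient cause are present. Suppose each individual has at most $m\ge1$ sufficient causes, each a set of exposures. The sets may be of any size and may vary arbitrarily between individuals. This family has order exactly $m$.

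For the upper bound, a member $f$ has at most $m$ minimal true settings. The event that all of them give disease is $\{f':f'\ge f\}$, so the triangular criterion applies.

For the lower bound, let $m\ge2$. Give each sufficient cause one private exposure and any subset of the other $k-m$ exposures. This gives $2^{m(k-m)}$ distinct functions, which violates (4) with $r=m-1$ when $k$ is large.

The number of trials thus measures how many routes lead to the disease, however complex each route may be.

### 4.2 Example-2: Generative and preventive causes

Consider the following version of the models of Cheng (1997) and Glymour (1998):

$$Y=\Big(U_0\vee\bigvee_i U_iX_i\Big)\wedge\neg\Big(V_0\vee\bigvee_i V_iX_i\Big). \tag{10}$$

The $U_i$ and $V_i$ have an arbitrary joint distribution. An exposure may harm some individuals and protect others, so monotonicity fails. By Corollary 2 one trial is not enough. We show that two are.

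A nonzero response function has a set $I$ of preventers. It either has an active background cause ($U_0=1$), or has none and has a nonempty set $J$ of generators disjoint from $I$.

In the first case, use the event that $Y=1$ both at the empty setting and at the complement of $I$. It contains only functions of the first kind, with $I'\subseteq I$.

In the second case, use the event that $Y=0$ at the complement of $I\cup J$ and $Y=1$ at the complement of $I$. It contains only functions of the second kind, with $I'\subseteq I$ and $I'\cup J'\subseteq I\cup J$.

Each function lies in its own event. The triangular criterion, with the zero function last, shows that two trials identify the probabilities of all $3^k+1$ response functions.

### 4.3 Example-3: A two-hit threshold

Suppose an exposure delivers $w_i\in\{0,1,2\}$ hits, and disease occurs when $\sum_iw_ix_i\ge2$. Together with the constant one, these functions form a monotone family with at most $3^k+1$ members. Yet its order is infinite.

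Take $k=r+1$, and let $w$ be uniform on $\{1,2\}^k$ subject to a parity condition. In the first model the number of twos is even, and in the second it is odd. A trial with no exposure never gives disease, and one with several exposures always does. A trial with one exposure reveals one weight. Any $r$ weights are uniform in both models, so the $r$-trial data agree.

Now consider a person who tolerated each of $X_1,\dots,X_{k-1}$ alone, and who fell ill under $X_1$ and $X_k$ together. Was $X_1$ necessary? In the first model $w_k=1$, and $PN=1$. In the second $w_k=2$, and $PN=0$.

Pearl (1999) attributed the invertibility of Noisy-OR to its redundancy rather than its monotonicity. Examples 2 and 3 show that, when trials are repeated, neither monotonicity nor the number of response functions decides the matter.

## 5 Identification in Networks with Unobserved Variables

Mechanisms are often described through their parts. Let $B=D$, and let $L$ be a finite library of gates, each a function of one or more $D$-valued inputs. Suppose that in each unit the outcome is computed by an acyclic network of these gates from the causes and from exogenous values. The network is unknown and may vary between units, and its intermediate variables are unobserved.

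Call a tree of gates with a distinct input at each leaf a *formula*; a single leaf is allowed. Unfolding networks into trees shows that the possible response functions are the substitution instances of formulas. They form a family $\mathcal F(L)$.

For binary variables the orders can be read from Post's (1941) classification. There are seven classes that contain the projections and constants and are closed under composition.

- Those generated by no gate, by OR, and by AND have order one.
- Those generated by negation and by exclusive-OR have order two. One trial fails by Corollary 2. Two suffice because the expectations of $(-1)^{Y_x}$ and $(-1)^{Y_x+Y_{\mathbf 0}}$ give all Fourier coefficients of the distribution of $(U_0,\dots,U_k)$ in the parity model of Section 2.2.
- The monotone functions and the class of all functions contain Example 3, and have infinite order.

For larger domains no such list is available. Lemma 2 can confirm a proposed order, but cannot by itself establish that none exists. The structure found in Section 3.3 supplies the missing test.

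**Theorem 4** (*Decidability*)
*There is an algorithm that, given a finite set $D$ and a finite library $L$, decides whether $\mathcal F(L)$ has finite order and, if so, computes it. In that case $\mathcal F(L)\subseteq\mathcal K(m,d!)$ for some $m$.*

**Proof of Theorem 4:**
We show that the order is finite iff both of the following hold:

(A) The number of classes of a formula is bounded.

(B) Over all formulas and profiles with $t\ge1$, $t'\ge d!$ and $s(t)\ne s(t+d!)$, the number $t'$ is bounded.

If both hold, Lemma 6 puts all formulas in one $\mathcal K(m,d!)$. That family then contains $\mathcal F(L)$, and Theorem 1 applies.

Conversely, suppose the order is finite. Lemma 3 gives (A), and Lemma 5 gives (6) for some $p$ and $T_2$. Let $\alpha$ bound the number of inputs of a gate. Take a profile of a formula with $t\ge1$ and

$$t'\ge T_2+dp+d!+\alpha d.$$

Choose a minimal subtree containing at least $d$ of the profile's $N$ inputs. It contains at most $\alpha d$ of them. Put $0,1,\dots,d$ of these at level $a$ and the rest at $a'$. Two of the $d+1$ choices give the subtree the same output. Varying the inputs outside the subtree, we obtain $1\le\delta\le d$ with

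$$s(v)=s(v+\delta)\qquad\text{for } d\le v\le N-\alpha d.$$

Combining this with (6) gives

$$s(t)=s(t+dp)=s(t+dp+d!)=s(t+d!),$$

which proves (B).

It remains to decide (A) and (B). In monadic second-order logic on finite trees labelled by $L$, a setting is a partition of the leaves into $d$ sets. Its evaluation is a partition of all nodes that is consistent with the gates. Interchangeability is therefore definable, and so are the following properties of a set $Z$ of leaves:

- The members of $Z$ are pairwise non-interchangeable.
- In some setting, $Z$ is the set of inputs of a class at a level $a'$, the class also has an input at a level $a\ne a'$, and moving $d!$ members of $Z$ to $a$ changes the output.

Conditions (A) and (B) say that $|Z|$ is bounded in these two cases. A set of finite trees definable in this logic is recognized by an effectively constructible tree automaton [Thatcher and Wright, 1968]. Apply this to trees with the leaves of $Z$ marked. Their leaf words form an effectively given context-free language, and so do the words obtained by erasing the unmarked leaves. The size of $Z$ is bounded iff the latter language is finite, and finiteness of context-free languages is decidable.

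If (A) and (B) hold, test $r=1,2,\dots$ by Lemma 2(ii). Each test is a rank computation on $\mathcal F(L)_k$ with $k=d^{r+1}-d$. This finite set is obtained by closing the projections and constants under $L$. The first $r$ that passes is the order. □

## 6 Conclusion

This paper classifies the substitution-closed assumptions on finite-valued mechanisms under which a bounded number of trials per unit identifies every counterfactual. The mechanisms must be functions of boundedly many disjunctions and modular sums of a fixed modulus, and every such assumption succeeds.

For practice, the results tell an investigator when repeated trials can replace assumptions of monotonicity and independence. They do so in sufficient-cause models with boundedly many routes, and in models of generation and prevention. No fixed number does so in threshold models. For binary variables and ordinary experiments, no family beyond Noisy-OR, Noisy-AND and their negations remains to be found.

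For the interpretation of counterfactuals, the results give an exact alternative. In a family of finite order, a statement about any number of worlds is determined by predictions about a fixed number of trials. In every other family, for every $r$, some statement about $r+1$ worlds is left open by everything that can be learned from $r$.

Three matters remain open. We have no closed bound on the order of $\mathcal K(m,p)$. We have not classified assumptions that fix the wiring or impose independence among the disturbances, both of which can make identification easier. And our counting arguments do not extend to continuous variables.
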